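\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Converse to Tellegen's Theorem for Finite Networks\\ of Devices with Tolerances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By Tellegen's theorem, devices that are strictly passive with respect to a common multiplier cannot sustain a signal, however they are wired. We prove a converse over arbitrary real semi-inner product spaces. Given a nonempty open set of operating points of multiterminal devices, either finitely many of them can be wired so that Kirchhoff's laws hold exactly, or the whole set obeys one of three laws: a bilinear power inequality, an exponential power inequality, or a maximum principle. No linearity, transformers, or gain bounds are assumed. For two-terminal devices, or when a resistor is available and signals have at least two dimensions, it follows that a common multiplier is necessary and sufficient to exclude self-sustained signals under a small relative tolerance. For time-invariant discrete-time devices with uniformly bounded memory and gain, one of them a resistor, either a common rational multiplier exists or arbitrarily small causal perturbations make some finite circuit oscillate.
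\end{abstract}

\section{Introduction}

Passivity has long been the main tool for guaranteeing the stability of a network whose topology is unknown. The setup is as follows. Terminal $j$ of device $k$ has a potential $p_j^k$ and an entering current $y_j^k$, and the terminals are grouped into nodes. At each node $\nu$, Kirchhoff's laws require
\begin{subequations}\label{kirchhoff}
\begin{gather}
p_j^k \text{ is the same for all } (k,j)\in\nu,\\
\textstyle\sum_{(k,j)\in\nu} y_j^k=0.
\end{gather}
\end{subequations}
Tellegen's theorem \cite{tellegen,penfield} deduces that $\sum_{k,j}B(p_j^k,y_j^k)=0$ for every bilinear form $B$. So if every device absorbs positive power as measured by one $B$, no network can sustain a signal. The form $B$ is the \emph{multiplier} of robust control \cite{zamesfalb}. The usual feedback loop is the network with two devices in parallel.

For that loop, Cyrus and Lessard \cite{cyrus} showed that a prescribed static quadratic condition is necessary as well as sufficient for robust boundedness, for nonlinear relations on a semi-inner product space. Their proof finds worst-case signals and then interpolates them by an uncertainty. The uncertainty class must therefore be rich, and the interpolant is generally not causal. They asked whether multiplier theory can be recovered in the same algebraic setting.

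This suggests a question in which neither the multiplier nor a rich uncertainty class is given. Suppose we have a collection of devices, and no finite network made from them sustains a signal. Must they share a multiplier? We answer this for devices with tolerances, by interpolating with wires and copies of the devices themselves.

\paragraph{Main contribution:}
Section~\ref{sec:sips} presents Theorem~\ref{thm:main}, which lists all obstructions to wiring a finite circuit from an \emph{open} set of operating points. They are Tellegen's theorem, a maximum principle, and an exponential family lying between the two. If there is no obstruction, every operating point can be synthesized exactly. Theorem~\ref{thm:robust} draws the consequences for robust boundedness and identifies two broad cases in which only multipliers occur.

Section~\ref{sec:ext} treats discrete time. For time-invariant devices with uniformly bounded memory and gain, including a resistor, the classical multiplier condition is necessary merely to prevent periodic oscillation under small causal perturbations (Theorem~\ref{thm:time}). For scalar two-terminal devices and a fixed period, a related dichotomy holds with exact devices and slightly nonlinear static resistors (Theorem~\ref{thm:osc}).

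Throughout, every topology is allowed, and any terminal may be attached to any node. The proofs show that circuits exist but do not bound their size.

\subsection{Related work}

Table~\ref{tab} compares the closest stability results.

\begin{table}[ht]
\centering\small
\caption{Results on multipliers. The fourth column says whether the multiplier is part of the hypotheses or is shown to exist.}\label{tab}
\begin{tabular}{llllc}
\toprule
\textbf{Reference}&\textbf{Topology}&\textbf{Systems}&\textbf{Multiplier}&\textbf{Direction}\\
\midrule
Tellegen; Penfield et al.\ \cite{tellegen,penfield}&any&nonlinear&given&$\implies$\\
Gorbunov et al.; Vorobev et al.\ \cite{gorbunov,vorobev}&power grids&LTI&given&$\implies$\\
\midrule
Khong \& van der Schaft \cite{khongschaft}&one loop&linear plant&given&$\iff$\\
Khong \& Kao \cite{khongkao}&one loop&LTI&given&$\iff$\\
Cyrus \& Lessard \cite{cyrus}&one loop&nonlinear&given&$\iff$\\
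Ringh et al.\ \cite{ringh}&one loop&LTI&derived&$\iff$\\
Theorems~\ref{thm:robust} and~\ref{thm:time}&any&nonlinear&derived&$\iff$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Sufficient results.}
Besides Tellegen's theorem, circuit theory has a second topology-independent principle, the no-gain property \cite{wolaver,willson}. Our maximum principle is a one-sided, vector-valued form of it. Common dynamic multipliers have recently been used to certify plug-and-play stability of linearized power grids \cite{gorbunov,vorobev}.

\paragraph{Necessary and sufficient results.}
Converse passivity and IQC theorems \cite{colgate,khongschaft,khongkao,cyrus} test one system against a whole class defined by a given quadratic form. Converses for networks are named as future work in \cite{khongschaft}. For LTI systems, Ringh et al.\ \cite{ringh} derive structured multipliers from the robustness of one loop, and Pates and Mallada \cite{pates} prove a tightness result for a decentralized criterion. The textbook converse of Tellegen's theorem, which recovers one Kirchhoff law from the other on a fixed graph, is a different statement.

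\paragraph{Sources of the methods.}
For finitely many operating points on a lattice, a circuit is a solution, with nonnegative coefficients, of a linear system over Laurent polynomials. The closest mathematical antecedent is the local-global criterion for such systems due to Einsiedler, Mouat, and Tuncel \cite{emt}, which is expressed through the module of all solutions. Our conditions concern one device at a time, and we prove them directly. We use an order unit and its states, as in real algebra \cite{bss}, and exponentials appear for the same reason as in the Choquet--Deny theorem \cite{choquet}. Theorem~\ref{thm:additive} has a geometric relative in the work of Burago and Ivanov \cite{burago} on surfaces with prescribed tangent planes.

\subsection{Notation}

\paragraph{Signals.}
Potentials and currents lie in a real semi-inner product space $\V$. Linear and bilinear forms are \emph{bounded} if they are bounded with respect to its seminorm, and they carry the usual induced norms.

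\paragraph{Operating points.}
An \emph{operating point} with $m\ge2$ terminals is a tuple $z=(p_j,y_j)_{j=1}^m$ of signals with $\sum_j y_j=0$. These form a vector space $\ZZ_m$. With $v_j:=p_j-p_m$, define
\[
\norm{z}^2:=\sum_{j<m}\bigl(\norm{v_j}^2+\norm{y_j}^2\bigr),\qquad
Q_B(z):=\sum_{j\le m}B(p_j,y_j)=\sum_{j<m}B(v_j,y_j).
\]
For $m=2$ we abbreviate $z$ to $(v,y):=(v_1,y_1)$. A \emph{library} is a set $\K\subseteq\bigcup_m\ZZ_m$ that is invariant under adding one signal to all the potentials of a point. It is \emph{open} if each $\K\cap\ZZ_m$ is open. A library collects the graphs of the available devices, and openness expresses their tolerances.

\paragraph{Circuits.}
A \emph{circuit} is a finite nonempty list $z^1,\dots,z^n$ of operating points, repetitions allowed, whose terminals can be grouped so that \eqref{kirchhoff} holds. Let $[p]y$ be the function on $\V$ equal to $y$ at $p$ and zero elsewhere, and put $\mu(z):=\sum_j[p_j]y_j$. Grouping terminals by potential shows that a list is a circuit if and only if $\sum_k\mu(z^k)=0$. In that case,
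\begin{equation}\label{tellegen}
\sum_{k,j}f(p_j^k,y_j^k)=0\quad\text{for every $f$ that is linear in its second argument.}
\end{equation}
We say that $\K$ \emph{synthesizes} $z$ if $\mu(z)=\sum_k\mu(z^k)$ for finitely many $z^k\in\K$. This means that a network of these points presents $z$ at its external terminals.

\section{Results for semi-inner product spaces}\label{sec:sips}

\begin{defn}\label{def:cert}
A \emph{certificate} for a set of operating points is one of the following inequalities, holding at every point of the set. Here $B$ is a nonzero bounded bilinear form, and $\theta,\varphi$ are nonzero bounded linear forms.
\begin{itemize}
\item[(P)] Power: $\ \sum_j B(p_j,y_j)\ge0$.
\item[(E)] Exponential power: $\ \sum_j e^{\theta(p_j)}\varphi(y_j)\ge0$.
\item[(M)] Maximum principle: $\ \varphi(y_j)\ge0$ whenever $\theta(p_j)>\theta(p_l)$ for all $l\ne j$.
\end{itemize}
\end{defn}

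\begin{thm}[converse Tellegen theorem]\label{thm:main}
Let $\K$ be a nonempty open library over a real semi-inner product space. The following are equivalent.
\begin{enumerate}[(i)]
\item $\K$ has a certificate of type (P), (E), or (M).
\item No circuit consists of points of $\K$.
\item There is an operating point that $\K$ does not synthesize.
\end{enumerate}
\end{thm}

Item (i) is checked on one device at a time, while (ii) concerns all finite graphs. The main assertion is (ii)$\implies$(i). Item (iii) says that a library without a certificate is universal: wires and its own devices reproduce any terminal signals exactly.

\begin{rem}\label{rem:two}
On two-terminal points, (E) and (M) each imply $\theta(v)\varphi(y)\ge0$, which is of type (P). So for two-terminal devices, Tellegen's theorem is the only obstruction.
\end{rem}

\begin{rem}
In general, no type can be omitted. Take $\V=\R$ and the three-terminal points with $p_1>p_2>p_3$ and $\sum_j w_jy_j>0$, where $w_j=p_j$, or $w_j=e^{sp_j}$ with $s\neq0$, or $w=(1,0,0)$. Each choice defines an open library. At $p=(2,1,0)$ its currents fill a half-plane, so any certificate has the same weights up to scale and an additive constant. The ratio $(w_1-w_2)/(w_2-w_3)$ equals $1$, $e^s$, and $\infty$ respectively, so it determines the type.
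\end{rem}

\subsection{Proof of sufficiency for Theorem~\ref{thm:main}}

Openness makes certificates strict, in the following quantitative sense.

\begin{lem}[strictness]\label{lem:strict}
Suppose a certificate holds on the open ball of radius $\rho$ about $z\in\ZZ_m$.
\begin{enumerate}[(a)]
\item For type (P), $Q_B(z)\ge\frac12\rho^2\norm{B}$.
\item For types (E) and (M), $\sum_{j<m}\theta(v_j)^2\ge\rho^2\norm{\theta}^2$ and $\sum_{j<m}\varphi(y_j)^2\ge\rho^2\norm{\varphi}^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $u$ have $p_1=a$, $y_1=b$, $y_m=-b$, and all other entries zero, where $\norm a,\norm b<\rho/\sqrt2$. Then $0\le\frac12\bigl(Q_B(z+u)+Q_B(z-u)\bigr)=Q_B(z)+B(a,b)$. Take the infimum over $a,b$.

(b) No point of the ball has all $\theta(p_j)$ equal. Otherwise, after a small change of currents, some $\varphi(y_j)$ is negative, and raising $\theta(p_j)$ slightly violates the certificate. Likewise, no point of the ball has all $\varphi(y_j)=0$. Otherwise, after a small change of potentials, some $\theta(p_j)$ is the strict maximum. Transferring a small current between $j$ and another terminal, so that $\varphi(y_j)<0$, violates the certificate.

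Now let $\theta(a)=1$. Replacing each $p_j$ in $z$ by $p_j-\theta(v_j)a$ makes all $\theta(p_j)$ equal, so $\norm a^2\sum_{j<m}\theta(v_j)^2\ge\rho^2$. Let $\norm a\to1/\norm\theta$. For the second bound, replace $y_j$ by $y_j-\varphi(y_j)b$ with $\varphi(b)=1$.
\end{proof}

We now prove (i)$\implies$(ii). For type (P), every point of $\K$ has $Q_B>0$, so a circuit would contradict \eqref{tellegen}. For type (E), Lemma~\ref{lem:strict}(b) shows that the $\theta(p_j)$ are never all equal. The sum in (E) is thus a nonzero linear function of the currents. Being nonnegative on an open set, it is positive there, and \eqref{tellegen} applies again. For type (M), perturbing $p_j$ and $y_j$ shows that $\varphi(y_j)>0$ whenever $\theta(p_j)\ge\theta(p_l)$ for all $l$. The currents then cannot balance at a node where $\theta$ is largest.

\subsection{Necessity of a certificate in Theorem~\ref{thm:main}}

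Separating the cone generated by the $\mu(z)$ is not immediate. It lies in an infinite-dimensional space, where a proper cone need not admit a nonzero nonnegative functional. The key observation is that, if (M) fails, an unbalanced current far from the origin can always be cancelled by devices whose other terminals are closer to the origin. This supplies the compactness needed to separate the cone, and then to make the separating functional an eigenvector of all translations.

\begin{lem}[lattice certificates]\label{lem:lattice}
Let $\K$ be a nonempty open library over $\R^d$ with no circuit. For all small $h>0$, the set $\K_h$ of points of $\K$ with potentials in $h\Z^d$ has a certificate.
\end{lem}

\begin{proof}
See Appendix~\ref{app:lattice}.
\end{proof}

The implication (ii)$\implies$(i) follows by letting $h\to0$ and exhausting $\V$ by finite-dimensional subspaces. The details are in Appendix~\ref{app:limit}.

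\subsection{Interpolation by wiring in Theorem~\ref{thm:main}}

If $\K$ synthesizes everything, it synthesizes one of its own points with the currents reversed. Adding that point gives a circuit. Hence (ii)$\implies$(iii).

Conversely, suppose that $z$ occurs in a circuit of points of $\K$. Let $S$ be the set of finite sums of $\mu(w)$ with $w\in\K$. It is closed under addition and translation, and $-\mu(z)\in S$. For small $a,b$, replace $p_1,y_1,y_2$ in $z$ by $p_1+a$, $y_1+b$, $y_2-b$. The new point is in $\K$, so subtracting $\mu(z)$ gives
\[
\sigma(a,b):=\bigl([p_1+a]-[p_1]\bigr)(y_1+b)+\bigl([p_1]-[p_2]\bigr)b\in S.
\]
The sum of $\sigma(a,b)$, $\sigma(0,-b)$, and the translate of $\sigma(-a,0)$ by $a$ is $([p_1+a]-[p_1])b$. So $([a]-[0])b\in S$ for all small $a,b$. Series and parallel connection, that is, adding translates and adding copies, extends this to all $a,b$. Every $\mu(w)$ is a sum of such terms, so (iii) fails. This proves (iii)$\implies$(ii).

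\subsection{Necessity of multipliers for robust boundedness}

For inequalities that are summed over the devices of a circuit, bilinear forms alone suffice. The next result is a lossless S-procedure for Kirchhoff's laws, with a cost that need not be quadratic.

\begin{thm}[additive inequalities]\label{thm:additive}
Let $\ZZ$ be the union of a nonempty collection of the spaces $\ZZ_m$. Let $c:\ZZ\to\R$ be invariant under common shifts of the potentials and bounded above on bounded subsets of each $\ZZ_m$. Then $\sum_kc(z^k)\ge0$ for every circuit in $\ZZ$ if and only if $c\ge Q_B$ for some bounded bilinear form $B$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:additive}.
\end{proof}

We model series voltage sources and shunt current sources at a device by adding a disturbance $u\in\ZZ_m$ to its operating point.

\begin{thm}[robust boundedness]\label{thm:robust}
Let $\K$ be any nonempty library, not necessarily open. Consider the following statements.
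\begin{enumerate}[(i)]
\item There is a bounded bilinear form $B$ with $Q_B(z)\ge\norm z^2$ for all $z\in\K$.
\item There is $\gamma>0$ such that $\sum_k\norm{z^k}^2\le\gamma^2\sum_k\norm{u^k}^2$ for every circuit $(z^k+u^k)_k$ with all $z^k\in\K$.
\item There is $\delta>0$ such that no circuit $(z^k+u^k)_k$ has $z^k\in\K$ and $\norm{u^k}<\delta\norm{z^k}$ for all $k$.
\end{enumerate}
Then (i)$\iff$(ii)$\implies$(iii). All three are equivalent in each of these cases:
\begin{itemize}
\item every point of $\K$ has two terminals;
\item $\K$ contains the unit resistor $\{(v,v):v\in\V\}$, and $\V$ contains two orthonormal vectors.
\end{itemize}
\end{thm}

\begin{proof}
(i)$\implies$(ii). Put $\beta=\norm B$, $Z^2=\sum_k\norm{z^k}^2$, and $U^2=\sum_k\norm{u^k}^2$. By \eqref{tellegen} and Cauchy--Schwarz, $0=\sum_kQ_B(z^k+u^k)\ge Z^2-\beta ZU-\frac12\beta U^2$. Hence $Z\le(\beta+1)U$.

(ii)$\implies$(i). On each $\ZZ_m$ that meets $\K$, define
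\[
c(w):=\inf_{z\in\K\cap\ZZ_m}\bigl(\gamma^2\norm{w-z}^2-\norm z^2\bigr).
\]
This is bounded above on bounded sets, and by (ii) its sum over any circuit is nonnegative. It is finite because $w$ and its current-reversed copy form a circuit. Theorem~\ref{thm:additive} gives $B$ with $Q_B(z)\le c(z)\le-\norm z^2$ on $\K$, so $-B$ satisfies (i).

(ii)$\implies$(iii). Take $\delta=1/\gamma$.

(iii)$\implies$(i) in the two cases. The library $\K^\delta:=\{z+u:z\in\K,\ \norm u<\delta\norm z\}$ is open and has no circuit. If it is empty, $B=0$ works. Otherwise Theorem~\ref{thm:main} gives it a certificate. In the first case we may take type (P), by Remark~\ref{rem:two}. In the second case, any $\theta$ vanishes on some unit vector $v$, and Lemma~\ref{lem:strict}(b) at the point $(v,v)$ excludes (E) and (M). Normalizing $\norm B=1$, we obtain from Lemma~\ref{lem:strict}(a) that
\begin{equation}\label{margin}
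Q_B(z)\ge\tfrac12\delta^2\norm z^2\quad\text{for all }z\in\K.
\end{equation}
Rescaling $B$ gives (i).
\end{proof}

\begin{rem}
The proof identifies the optimal gain. A given $\gamma$ satisfies (ii) if and only if some bounded $B$ satisfies $\norm z^2\le\gamma^2\norm u^2+Q_B(z+u)$ for all $z\in\K$ and all $u$.
\end{rem}

\begin{rem}
Outside the two cases, (iii) does not imply (i). Let $\V=\R$, and let $\K$ consist of the shifts of the point $p=(1,0)$, $y=(1,-1)$ and of the point $p=(2,1,0)$, $y=(1,-3,2)$. Their powers are $1$ and $-1$, so (i) fails. But (M) holds near both points with $\theta=\varphi=\mathrm{id}$, so (iii) holds.
\end{rem}

\section{Specialization to extended spaces}\label{sec:ext}

We now take signals to be $\R^r$-valued sequences, so that a wire may have $r$ conductors. A device with $m$ terminals maps $v=(v_j)_{j<m}$ to $y=(y_j)_{j<m}$ by
\begin{equation}\label{device}
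y(t)=F\bigl(v(t),\dots,v(t-M)\bigr),\qquad |F(\xi)|\le g|\xi|.
\end{equation}
The map $F$ may be nonlinear and discontinuous. Signals in $\ell_{2e}$ vanish for $t<0$, and $\ip\cdot\cdot_T$ is the inner product truncated at time $T$. Operators on $\R^r$-valued signals act on $v$ and $y$ terminal by terminal.

\paragraph{Well-posedness.}
A network is treated as a relation. Gain bounds apply to all of its solutions, and we do not assert that solutions exist for every disturbance.

\paragraph{Causality.}
A \emph{$\delta$-perturbation} of a network sets $u^k=\Delta^kz^k$ at each device. Here $\Delta^k$ acts on the signal $(v,y)$ and is linear, strictly causal, periodically time-varying, of finite memory, and of $\ell_2$ gain less than $\delta$. Interpolation by such operators is possible for periodic signals, because a delay of one period leaves them unchanged. Delayed block constructions of this kind are familiar from \cite{shamma}.

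\begin{thm}\label{thm:time}
Consider a family of devices \eqref{device}, with common $M$ and $g$, that includes the unit resistor $y=v$. The following are equivalent.
\begin{enumerate}[(i)]
\item There are $\varepsilon>0$ and real rational $r\times r$ filters $W_1,W_2$, causal and stable with causal stable inverses, such that $\ip{W_1v}{W_2y}_T\ge\varepsilon\bigl(\norm v_T^2+\norm y_T^2\bigr)$ for every device, every $v\in\ell_{2e}$, and every $T$.
\item There is $\gamma>0$ such that $\sum_k\norm{z^k}_T^2\le\gamma^2\sum_k\norm{u^k}_T^2$ for all $T$ and all $\ell_{2e}$ solutions of all finite networks of these devices.
\item There is $\delta>0$ such that no $\delta$-perturbation of a finite network of these devices has a periodic solution with a nonzero voltage or current.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:time}.
\end{proof}

Thus, if the multiplier test fails, the consequence is more than a gain that grows with network size. For every $\delta>0$, one finite perturbed network oscillates forever.

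For scalar two-terminal devices, the tolerance can be confined to the resistors and made static and time-invariant. For $0<\delta<1$, a \emph{$\delta$-resistor} is a device $y(t)=\psi(v(t))$ with $\psi(0)=0$ and all difference quotients of $\psi$ in $(1-\delta,1+\delta)$. Identify $N$-periodic scalar signals with $\R^N$, and call a signal \emph{generic} if its $N$ samples are distinct and nonzero.

\begin{thm}[oscillators from exact devices]\label{thm:osc}
Fix $N\ge1$ and $0<\delta<1$, and let $\K_0$ be any two-terminal library over $\R^N$. Exactly one of the following holds.
\begin{enumerate}[(a)]
\item There is a nonzero $X\in\R^{N\times N}$ with $v^{\mathsf T}Xy\ge0$ on $\K_0$ and on all $\delta$-resistors.
\item Some circuit consists of points of $\K_0$ and points of $\delta$-resistors, and at least one of its resistors has a generic voltage.
\end{enumerate}
If $\K_0$ is invariant under time shifts, then $X$ in (a) can be chosen circulant.
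\end{thm}

\begin{proof}
See Appendix~\ref{app:osc}.
\end{proof}

\section{Conclusion}

An open set of operating points can be wired into a finite circuit unless it obeys a power inequality, an exponential power inequality, or a maximum principle. Under the hypotheses of Theorems~\ref{thm:robust} and~\ref{thm:time}, this makes passivity with a common multiplier the exact condition for robustness under arbitrary wiring. Multipliers thereby arise in the semi-inner product setting as a conclusion.

Two questions remain open. One is to bound the size of the smallest circuit. The other is to find the certificates for restricted topologies, such as planar networks or networks in which certain terminals must be grounded.

\appendix

\section{Proofs for semi-inner product spaces}

\subsection{Proof of Lemma~\ref{lem:lattice}}\label{app:lattice}

Let $\Lambda=h\Z^d$, with generators $a_1,\dots,a_d$ of length $h$. Let $\MM$ be the real vector space of finitely supported functions $\Lambda\to\R^d$ with sum zero. Let $C\subseteq\MM$ be the convex cone generated by the $\mu(z)$ for those $z\in\K_h$ whose currents have rational coordinates. It is invariant under the translations $\tau_q$, $q\in\Lambda$. We assume that $\K_h$ has no certificate of type (M), and find one of type (P) or (E).

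\paragraph{The cone is proper and generating.}
For small $h$, openness provides a point $z\in\K_h$ with rational currents that stays in $\K_h$ when $p_1$ is moved by any one $a_l$ and the currents are changed slightly. Taking differences and translating, we find that $C-C$ contains $([q+a_l]-[q])y$ for all $q$ and $l$, and all rational $y$ in an open set. These elements span $\MM$, so $C-C=\MM$.

If $C=\MM$, then $-\mu(z)\in C$. This gives a relation $\sum_k\lambda_k\mu(z^k)=0$ with all $\lambda_k>0$. It is a linear system in $\lambda$ with rational coefficients, so it has a positive integer solution. That solution is a circuit, contrary to assumption. Hence $C\ne\MM$.

\paragraph{Currents can be moved inward.}
For every pair of unit forms $(\theta,\varphi)$, some point of $\K_h$ has a terminal $j$ with $\theta(p_j-p_l)>0$ for all $l\ne j$ and $\varphi(y_j)<0$. Mark this terminal. By openness, the currents may be taken rational. Compactness of the product of the two unit spheres gives a finite set of marked points and $\eta>0$ such that, for every $(\theta,\varphi)$, one of them satisfies
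\[
\theta(p_j-p_l)\ge\eta\ \text{ for all } l\ne j,\qquad\varphi(y_j)<0.
\]
Fix $\theta$, and consider those marked points in the set that satisfy the first condition. No nonzero $\varphi$ is nonnegative on all their marked currents. These currents therefore generate $\R^d$ as a convex cone.

Let $D$ bound all $|p_j-p_l|$ in the finite set, and put $R=D^2/\eta$. Given $q\in\Lambda$ with $|q|>R$, take $\theta=\ip{q/|q|}{\cdot}$ and translate the corresponding points so that their marked terminals are at $q$. Every other terminal is then at a potential with
\[
|q-(p_j-p_l)|^2\le|q|^2-2\eta|q|+D^2<|q|^2.
\]
So any value at $q$ can be cancelled by adding an element of $C$ whose remaining support is strictly closer to the origin. Apply this repeatedly at a support point of largest norm. Since balls contain finitely many lattice points, the process ends in the finite-dimensional space $\MM_R$ of elements supported in $|q|\le R$. Applying it to $-\mu$ for each $\mu\in\MM$, we conclude that
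\begin{equation}\label{sweep}
\MM=\MM_R+C.
\end{equation}

\paragraph{The cone has an order unit.}
Write each vector $b$ of a basis of $\MM_R$ as $c_b'-c_b''$ with $c_b',c_b''\in C$, and let $c_0=\sum_b(c_b'+c_b'')$. Then $c_0\pm b\in C$ for every $b$. With \eqref{sweep}, this shows that for each $\mu\in\MM$ there is $t_\mu>0$ with
\begin{equation}\label{unit}
t_\mu c_0\pm\mu\in C.
\end{equation}
Since $C\ne\MM$, it follows that $-c_0\notin C$. Hence $\pi(\mu):=\inf\{t:tc_0-\mu\in C\}$ is finite and sublinear, with $\pi(c_0)=1$ and $\pi\le0$ on $-C$. By the Hahn--Banach theorem, the set
\[
\Sigma:=\{\ell:\MM\to\R\text{ linear}:\ \ell\ge0\text{ on }C,\ \ell(c_0)=1\}
\]
is nonempty. It is convex, and \eqref{unit} makes it compact under pointwise convergence. By \eqref{unit} again, every nonzero linear functional that is nonnegative on $C$ is positive at $c_0$.

\paragraph{A common eigenvector.}
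Each map $\ell\mapsto(\ell\circ\tau_{a_l})/\ell(\tau_{a_l}c_0)$ is therefore a continuous self-map of $\Sigma$. The Schauder--Tychonoff theorem gives $\lambda_1>0$ such that $\{\ell\in\Sigma:\ell\circ\tau_{a_1}=\lambda_1\ell\}$ is nonempty. This set is compact and convex, and the other maps preserve it because translations commute. Repeating the argument $d$ times yields $\ell\in\Sigma$ and a linear form $\theta$ with $\ell\circ\tau_q=e^{\theta(q)}\ell$ for all $q\in\Lambda$.

Put $f(q,y):=\ell\bigl(([q]-[0])y\bigr)$. Then $f\ne0$, and
\begin{equation}\label{cocycle}
f(q+q',y)=f(q,y)+e^{\theta(q)}f(q',y).
\end{equation}
Also $\sum_jf(p_j,y_j)=\ell(\mu(z))\ge0$ for all $z\in\K_h$, first for rational currents and then by continuity. If $\theta=0$, then $f$ extends to a bilinear form, which is a certificate of type (P). Otherwise, exchanging $q$ and $q'$ in \eqref{cocycle} gives
\[
(e^{\theta(q')}-1)f(q,y)=(e^{\theta(q)}-1)f(q',y).
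\]
Fixing $q'$ with $\theta(q')\neq0$, we get $f(q,y)=(e^{\theta(q)}-1)\varphi(y)$ for some $\varphi\ne0$. Since $\sum_jy_j=0$, this is a certificate of type (E).\qed

\subsection{Proof of necessity in Theorem~\ref{thm:main}}\label{app:limit}

Assume (ii). Choose an algebraic complement of the subspace of vectors of seminorm zero. By openness, projection onto this complement maps $\K$ into $\K$, so a certificate over the complement pulls back to one for $\K$. We may thus assume that $\V$ is an inner product space. It is nonzero, since otherwise any point of $\K$ would be a circuit.

Normalize certificates of type (P) by $\norm B=1$. Write the others as $(\theta,\varphi,s)$ with $\norm\theta=\norm\varphi=1$. Here $0<s<\infty$ denotes (E) with exponent $s\theta$, and $s=\infty$ denotes (M).

\paragraph{Limits of certificates.}
By Tychonoff's theorem, any net of normalized certificates has a subnet along which either $B_\alpha\to B$ pointwise, or $\theta_\alpha\to\theta$ and $\varphi_\alpha\to\varphi$ pointwise and $s_\alpha\to s\in[0,\infty]$. Suppose that $z_\alpha\to z$ entrywise and that $z_\alpha$ eventually satisfies the $\alpha$th inequality. We claim that $z$ satisfies the limiting inequality, where $s=0$ is read as (P) with $B(p,y)=\theta(p)\varphi(y)$.

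For $B_\alpha\to B$ and for $0<s<\infty$, this is continuity. For $s=0$, use $\sum_j\varphi_\alpha(y_j^\alpha)=0$ to replace each exponential weight by $(e^{s_\alpha\theta_\alpha(p_j^\alpha)}-1)/s_\alpha$, and pass to the limit. For $s=\infty$, let $\theta(p_j)$ be a strict maximum. Then $\theta_\alpha(p_j^\alpha)$ is eventually a strict maximum with a fixed margin. If $s_\alpha=\infty$, then $\varphi_\alpha(y_j^\alpha)\ge0$. Otherwise divide the inequality by its $j$th weight, after which the other weights tend to zero. In both cases $\varphi(y_j)\ge0$.

\paragraph{Two passages to the limit.}
Fix $z^0\in\K$ and $\rho>0$ such that the ball of radius $\rho$ about $z^0$ lies in $\K$. Let $E\neq\{0\}$ be a finite-dimensional subspace containing the entries of $z^0$, and let $\K_E$ be the set of points of $\K$ with entries in $E$. Apply Lemma~\ref{lem:lattice} to $\K_E$ and let $h\to0$. Every point of $\K_E$ is a limit of lattice points of $\K_E$, and pointwise limits preserve norms in finite dimensions. So $\K_E$ has a certificate.

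Normalize these certificates, extend them to $\V$ by orthogonal projection onto $E$, and order the subspaces by inclusion. Each $z\in\K$ eventually lies in $\K_E$, so a limiting inequality holds on all of $\K$. Its forms have norm at most one. Lemma~\ref{lem:strict}, applied in $E$ at $z^0$, gives lower bounds that do not depend on $E$ and involve only the entries of $z^0$. They persist in the limit, so the limiting forms are nonzero.\qed

\subsection{Proof of Theorem~\ref{thm:additive}}\label{app:additive}

Sufficiency is \eqref{tellegen}. For necessity, let $\MM$ be the space of finitely supported functions $\V\to\V$ with sum zero, regarded as a vector space over $\Q$. Define
\[
\pi(\mu):=\inf\Bigl\{\sum_k\lambda_kc(z^k):\ \lambda_k\in\Q_{\ge0},\ z^k\in\ZZ,\ \sum_k\lambda_k\mu(z^k)=\mu\Bigr\},
\]
where the sums are finite. Fix $\ZZ_m\subseteq\ZZ$. Each $([a]-[0])b$ equals $\mu(z_{a,b})$, where $z_{a,b}\in\ZZ_m$ has $p_1=a$, $y_1=b$, $y_m=-b$, and all other entries zero. Hence $\pi<\infty$. Clearing denominators, the hypothesis gives $\pi(0)=0$, and so $\pi(\mu)\ge-\pi(-\mu)>-\infty$. Thus $\pi$ is finite, sublinear over $\Q$, and translation invariant.

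The Hahn--Banach theorem over $\Q$ gives an additive $\ell:\MM\to\R$ with $\ell\le\pi$. For each $\mu$, the function $q\mapsto\ell(\tau_q\mu)$ lies between $-\pi(-\mu)$ and $\pi(\mu)$. Every abelian group has a translation-invariant mean on its bounded functions. Averaging with such a mean on $\V$, we may assume that $\ell$ is translation invariant.

Then $B(a,b):=\ell\bigl(([a]-[0])b\bigr)$ is additive in each argument, and $Q_B(z)=\ell(\mu(z))\le c(z)$. In particular, $B(a,b)\le c(z_{a,b})$ is bounded above for $\norm a,\norm b\le1$. Rational homogeneity gives $|B(a,b)|\le\beta\norm a\norm b$ for some $\beta$. So $B$ is continuous, and hence bilinear over $\R$.\qed

\section{Proofs for extended spaces}

\subsection{Proof of Theorem~\ref{thm:time}}\label{app:time}

\paragraph{(i)$\implies$(ii).}
By causality, the forms $\varepsilon^{-1}\ip{W_1p}{W_2y}_T$ are bounded for $\norm\cdot_T$, uniformly in $T$. Apply the first step in the proof of Theorem~\ref{thm:robust}.

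\paragraph{(ii)$\implies$(iii).}
Take $\delta=1/\gamma$ and a periodic solution of a $\delta$-perturbed network. Set the network signals $z^k+u^k$ and the device voltages to zero for $t<0$. For $t\ge0$, this alters the device currents only when $t<M$, and we absorb the change into $u^k$. Dividing (ii) by $T$ and letting $T\to\infty$ shows that the mean square of $z$ is at most $\gamma^2$ times that of $u$. Applying each $\Delta^k$ to long windows of $z^k$ shows that the mean square of $u$ is at most $\max_k\norm{\Delta^k}^2<\gamma^{-2}$ times that of $z$. So both vanish.

\paragraph{(iii)$\implies$(i): a periodic multiplier.}
Fix an integer $N>M+1$ with $2g(M+1)/\sqrt N\le\delta^2/4$. Let $\V$ be the space of $N$-periodic signals, with the inner product over one period, and let $\K$ be the library of $N$-periodic operating points.

Suppose a circuit $(z^k+u^k)_k$ had $z^k\in\K$ and $\norm{u^k}<\delta\norm{z^k}$ for all $k$. Divide time into blocks of length $N$. Let $\Delta^k$ map the input $\xi$ on each block to the output $u^k\ip{z^k}{\xi}/\norm{z^k}^2$ on the next block. This is a $\delta$-perturbation with $\Delta^kz^k=u^k$, contrary to (iii). So the resistor case of Theorem~\ref{thm:robust} applies. By \eqref{margin}, there is a matrix $X_N$ of norm one such that $\ip{v}{X_Ny}\ge\frac12\delta^2\norm v^2$ on $\K$.

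\paragraph{A time-invariant multiplier.}
Let $v\in\ell_2(\Z)$ drive a device, with response $y$. Let $R_s$ denote restriction to $\{s,\dots,s+N-1\}$, and let $\hat y^s$ be one period of the response to the periodic extension of $R_sv$. The vectors $\hat y^s$ and $R_sy$ differ only in their first $M$ samples. Each such sample is a value of $F$ at $M+1$ samples of $v$, whose positions relative to $s$ are fixed. Therefore
\[
\sum_s\norm{\hat y^s-R_sy}^2\le4g^2M(M+1)\norm v^2,\qquad\sum_s\norm{R_sv}^2=N\norm v^2.
\]
The operator $X:=\frac1N\sum_sR_s^*X_NR_s$ is time-invariant and banded. By Cauchy--Schwarz,
\begin{equation}\label{soft}
\ip{v}{Xy}\ge\Bigl(\frac{\delta^2}2-\frac{2g(M+1)}{\sqrt N}\Bigr)\norm v^2\ge\frac{\delta^2}4\norm v^2.
\end{equation}

\paragraph{Factorization.}
Applied to the resistor, \eqref{soft} shows that the symbol of $X$ has positive definite Hermitian part on the unit circle. A real rational matrix function with this property and no poles on the circle has a canonical Wiener--Hopf factorization \cite{gohberg}. That is, $X=W_1^*W_2$ with $W_1,W_2$ as in (i).

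We finish with the truncation argument of \cite{zamesfalb}. Given $v\in\ell_{2e}$, let $v'=W_1^{-1}P_TW_1v\in\ell_2$, where $P_T$ truncates after time $T$, and let $y'$ be its response. By causality, $(v',y')$ and $(v,y)$ agree up to time $T$. Hence
\[
\ip{W_1v}{W_2y}_T=\ip{W_1v'}{W_2y'}=\ip{v'}{Xy'}\ge\tfrac14\delta^2\norm v_T^2.
\]
Since $\norm y_T^2\le g^2(M+1)\norm v_T^2$, item (i) follows.\qed

\subsection{Proof of Theorem~\ref{thm:osc}}\label{app:osc}

Let $\mathcal R$ be the set of points of $\delta$-resistors with generic voltage. By piecewise linear interpolation, $(v,y)\in\mathcal R$ exactly when $v$ is generic and all difference quotients among $(0,0)$ and the pairs $(v(t),y(t))$ lie in $(1-\delta,1+\delta)$. So $\mathcal R$ is open and contains $(v,v)$ for every generic $v$. Its closure contains all points of $\delta$-resistors.

If (a) holds, its inequality is strict on $\mathcal R$ by Lemma~\ref{lem:strict}(a), and \eqref{tellegen} excludes (b). Strictness also shows that the average of $X$ over cyclic time shifts is nonzero, which proves the last claim.

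Suppose (b) fails. Consider the two- and three-terminal points synthesized from $\K_0\cup\mathcal R$ using at least one point of $\mathcal R$, and let $\K$ be the interior of this set. Then $\K\supseteq\mathcal R$ is an open library with no circuit. By Theorem~\ref{thm:main}, it has a certificate.

Let $(v,y)\in\K_0$. Put $(p_1,p_2)=(v,0)$ and $(y_1,y_2)=(y,-y)$, and choose $q$ with both $p_j-q$ generic. We claim that the point $z$ with potentials $(v,0,q)$ and currents $(y,-y,0)$ is in the closure of $\K$. For $j=1,2$, join terminal $j$ of the device to a common node $q'$ by $n$ resistors in series, and to a node $p_j'$ by $n$ resistors in parallel. This synthesizes the point with potentials $(p_1',p_2',q')$ and currents $(y_1',y_2',-y_1'-y_2')$ whenever
\[
\bigl((p_j-q')/n,\ y_j'-y_j\bigr)\in\mathcal R
\quad\text{and}\quad
\bigl(p_j'-p_j,\ y_j'/n\bigr)\in\mathcal R,\qquad j=1,2.
\]
These conditions are open. They hold when $q'=q$, the current $y_j'$ is generic and close enough to $y_j+(p_j-q)/n$, and $p_j'=p_j+y_j'/n$. Letting $n\to\infty$ proves the claim.

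Passing to the limit, a certificate of type (P) gives $B(v,y)\ge0$, and one of type (E) gives $\theta(v)\varphi(y)\ge0$. For type (M), choose $q$ with $\theta(q)<\min\{\theta(v),0\}$. If $\theta(v)\ne0$, then one of the first two terminals is a strict maximum at all points near $z$, so again $\theta(v)\varphi(y)\ge0$. If $\theta(v)=0$, this inequality is trivial. The same bilinear inequality holds on $\mathcal R$, by Remark~\ref{rem:two}, and hence on its closure. This proves (a).\qed

\end{document}
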